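# Metric pickup and delivery with incompatibility constraints: approximation dichotomies for finitely defined and perfect graph classes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Pickup and delivery; Incompatibility; Approximation algorithms; Hereditary graph classes

## Abstract

A single vehicle must serve $n$ pickup and delivery requests, and a graph lists the pairs that cannot be on board together. We study which graphs make this problem hard to approximate when costs satisfy the triangle inequality. We classify every hereditary class of graphs that is defined by finitely many forbidden induced subgraphs or consists of perfect graphs.

For symmetric costs there are exactly two obstacles: the class contains all disjoint unions of cliques, or all graphs of sufficiently large girth. Without them, a polylogarithmic ratio is attainable in quasi-polynomial time. With either one, no quasi-polynomial algorithm has ratio $2^{(\log n)^{1-\varepsilon}}$, even in the Euclidean plane, unless NP has quasi-polynomial algorithms. For asymmetric costs and a single depot, complete multipartite graphs are the only further obstacle. The algorithm for the remaining classes then runs in polynomial time, and its ratio is constant for perfect classes.

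## 1. Introduction

Carriers often handle goods that must not travel together. Factorovich, Méndez-Díaz and Zabala (2020) modeled this situation as the *Pickup and Delivery Problem with Incompatibilities* (PDPI). One vehicle serves all requests along a route of minimum cost, and its load must always be a stable set of an incompatibility graph. They showed that PDPI contains both the Traveling Salesman Problem and vertex coloring. They also suggested exploiting the geometry of Euclidean instances, which were the more difficult ones in their experiments.

Their work raises a basic question: is PDPI any harder than its two ingredients? Metric tours can be approximated within a constant factor, and perfect graphs can be colored optimally. One might therefore expect good routes whenever the incompatibility graph is easy to color.

We show that this expectation fails, under standard complexity assumptions. A disjoint union of cliques models a vehicle with dedicated compartments, each holding one item. Coloring such a graph is trivial, yet approximating the route within any constant factor is NP-hard, even in the Euclidean plane.

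We also show that this is the only obstacle beyond the familiar one from coloring, namely graphs of large girth. This holds for symmetric metric costs and for every hereditary class that is finitely defined or perfect. Every such class that avoids both obstacles has a polylogarithmic approximation in quasi-polynomial time. A second dichotomy, with a different boundary, covers asymmetric metric costs with a single depot.

Section 2 discusses earlier work, and Section 3 states the results. Section 4 studies the stable sets of the incompatibility graph. The algorithms are in Section 5 and the lower bounds in Section 6. Section 7 combines them, and Section 8 lists what remains open.

Our notation is as follows. We write $\alpha$, $\omega$ and $\chi$ for the stability, clique and chromatic numbers. A graph is *$H$-free* if it has no induced copy of $H$. A class is *hereditary* if it is closed under induced subgraphs. It is *finitely defined* if it consists of the graphs that are $H$-free for every $H$ in a finite list. A *cluster graph* is a disjoint union of cliques, and $kK_m$ is the disjoint union of $k$ cliques of size $m$. The *VC-dimension* of a graph is the largest size of a vertex set $X$ all of whose subsets have the form $X\cap N(v)$. Logarithms are binary, and $\mathrm{QP}=\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.

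## 2. Literature review

Research on pickup and delivery with incompatible goods has concentrated on exact methods and heuristics; see Factorovich et al. (2020) and Aerts-Veenstra et al. (2025). The effect of the conflict graph on complexity has been studied for other problems, such as transportation (Ficker et al., 2021). Bin packing with a perfect conflict graph has a constant-factor approximation (Epstein and Levin, 2008). We know of no earlier classification for PDPI.

A complete incompatibility graph gives the stacker crane problem, which has a constant-factor approximation (Frederickson et al., 1978). Replacing conflicts by a capacity gives the dial-a-ride problem. Gupta et al. (2010) reduced that problem to a minimum-ratio connection problem, and Section 5.1 follows their scheme. Zhao and Xiao (2026) proved superconstant hardness for dial-a-ride on stars under the Exponential Time Hypothesis. Their instances rely on the capacity, which PDPI lacks.

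Chudnovsky, E S and Lokshtanov (2025) proved, in complementary form, that the stable sets of a $kK_k$-free graph lie in quasi-polynomially many sets of polylogarithmic clique number. Related branching arguments appear in Gartland and Lokshtanov (2020) and Nikabadi and Rzążewski (2026). Proposition 2 is an approximate variant of these results with constant clique number.

Bierbaumer and Bucić (2026) proved that excluding a forest and a clique forces a polylogarithmic chromatic number, improving on Nguyen, Scott and Seymour (2024). We need an algorithm that finds such a coloring. Proposition 1 gives one by a different, short argument with a worse exponent. Its extraction step is modeled on that of Nguyen et al.

Our reductions use labeling problems in which a few solutions cover all labels. This idea goes back to Feige and Kilian (1998). The version based on permuting three colors appears in Feige et al. (2002) and Chuzhoy et al. (2018). Section 6.4 is related to covering pairs of vertices by paths in acyclic digraphs (Beerenwinkel et al., 2015).

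## 3. Formal definition and main results

Let $P=\{1,\dots,n\}$, with $n\ge2$, and $V_G=\{1,\dots,2n,s,t\}$. Request $i\in P$ is collected at $i$ and delivered at $i+n$. The incompatibility graph $I$ has vertex set $P$. A *route* is an ordering of $V_G$ from $s$ to $t$ in which each pickup precedes its delivery and the load on every arc is stable in $I$. We denote the minimum cost of a route by OPT.

Costs are always *metric*: $c_{u,v}\ge0$ is defined for all pairs and satisfies the triangle inequality. Several vertices may share a location. The instance has a *single depot* if $c_{s,t}=c_{t,s}=0$. Any walk from $s$ to $t$ with a feasible schedule of operations can be shortcut to a route at no extra cost.

Placing $s$ and all pickups at one point, and $t$ and all deliveries at distance 1 from it, gives $\mathrm{OPT}=2\chi(I)-1$, by Proposition 1 of Factorovich et al. (2020). Hence some restriction on $I$ is needed for a good approximation. We consider three properties of a class $\mathcal G$.

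- **(O1)** $\mathcal G$ contains every cluster graph.
- **(O2)** For some $\gamma$, $\mathcal G$ contains every graph of girth greater than $\gamma$.
- **(O3)** $\mathcal G$ contains every complete multipartite graph.

A finitely defined class avoids (O1), (O2) or (O3) exactly when its forbidden list contains a cluster graph, a forest or a complete multipartite graph, respectively. A class of perfect graphs never satisfies (O2), since it contains no long odd cycle.

We call a family of instances *hard* if both of the following hold.

- Approximating it within any constant factor is NP-hard.
- For every $\varepsilon>0$, no quasi-polynomial algorithm has ratio $2^{(\log n)^{1-\varepsilon}}$ on it, unless $\mathrm{NP}\subseteq\mathrm{QP}$.

Implicit constants below may depend on $\mathcal G$.

**Theorem 1.** *Let $\mathcal G$ be a hereditary class that is finitely defined or consists of perfect graphs. Consider PDPI with symmetric metric costs and $I\in\mathcal G$.*

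*(a) If (O1) or (O2) holds, the problem is hard, even in the Euclidean plane with a single depot.*

*(b) Otherwise it has a $(\log n)^{O(1)}$-approximation, whose running time is $n^{O(\log n)}$ times a polynomial in the input size. The ratio is $O(\log^3n)$ for perfect classes. The running time is polynomial if, in addition, $\mathcal G$ has bounded VC-dimension or excludes some $kK_2$.*

**Theorem 2.** *Let $\mathcal G$ be as in Theorem 1. Consider PDPI with possibly asymmetric metric costs, a single depot and $I\in\mathcal G$.*

*(a) If (O1), (O2) or (O3) holds, the problem is hard.*

*(b) Otherwise it has a polynomial-time $(\log n)^{O(1)}$-approximation. The ratio is $O(1)$ for perfect classes.*

Table 1 shows some consequences of these theorems and their proofs. Complements of interval graphs arise when each good has an admissible temperature range and two goods conflict if their ranges are disjoint.

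**Table 1.** Examples. Every algorithm listed runs in polynomial time.

| Incompatibility graphs | Symmetric costs | Asymmetric costs, single depot |
|---|---|---|
| Cluster, interval, chordal, cographs | hard | hard |
| Triangle-free | hard | hard |
| Complete multipartite, complements of interval graphs | $O(\log^3 n)$ | hard |
| Split, bipartite | $O(1)$ | $O(1)$ |

## 4. Stable sets of the incompatibility graph

A family $\mathcal J$ of stable sets is a *$\beta$-catalogue* of $I$ if every stable set $S$ satisfies $|S\cap J|\ge|S|/\beta$ for some $J\in\mathcal J$. In this section we construct small catalogues.

### 4.1. Coloring graphs without a forest and a clique

**Proposition 1.** *Fix a forest $F$ and an integer $k\ge2$. Every $F$-free, $K_k$-free graph with at most $n$ vertices can be colored with $(\log n)^{O(1)}$ colors in polynomial time.*

**Proof.** It suffices to find a stable set containing a $(\log n)^{-O(1)}$ fraction of the vertices, since we can remove such sets repeatedly. We use induction on $k$, the case $k=2$ being trivial. Neighborhoods are $K_{k-1}$-free. So, for an integer $\rho=(\log n)^{O(1)}$, we can find a stable set of size at least $|X|/\rho$ in any subset $X$ of a neighborhood.

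Let $b=\max\{2,|V(F)|\}$, and let $T_h$ be the complete $b$-ary tree of depth $h$. Then $F$ is an induced subgraph of $T_b$. Put $\tau=|V(T_b)|$ and $L=\lceil\log n\rceil+1$.

A *leveling* assigns integers to vertices so that adjacent vertices get different levels. An induced copy of $T_h$ is *rising* if its root has strictly smaller level than each of its other vertices. The following claim, applied with $h=b$ and any leveling, completes the induction.

*Claim.* Let $0\le h\le b$. Given an induced subgraph $H$ with $m$ vertices and a leveling with no rising $T_h$, we can find a stable set of size at least $m/(320\tau\rho L^2)^h$ in polynomial time.

For $h=0$ the graph is empty. Let $h\ge1$. We maintain a set $R$, initially $V(H)$. The *upper neighbors* of a vertex are its neighbors in $R$ of larger level.

We run one phase for each power of two $d$ with $2\tau\rho\le d\le n$, in decreasing order. There are at most $L$ phases. At the start of phase $d$, every vertex of $R$ has at most $2d$ upper neighbors. The phase has two steps.

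*Step 1.* Delete from $R$ all vertices with more than $\Delta=16Ld$ neighbors in $R$. The degrees in $H[R]$ sum to at most $4dm$, so at most $m/(4L)$ vertices are deleted.

*Step 2.* While some vertex of $R$ has more than $d$ upper neighbors, choose such a vertex $v$ of minimum level and perform the following extraction.

Let $R^+$ be the set of vertices of $R$ whose level exceeds that of $v$. Find a stable set $A$ of upper neighbors of $v$ with $|A|\ge d/\rho\ge2\tau$. For $U\subseteq R^+$ define two sets:

- $A(U)$ consists of the vertices of $A\setminus U$ with no neighbor in $U$.
- $Z(U)$ consists of the vertices of $R^+\setminus U$ that have no neighbor in $U\cup\{v\}$ and fewer than $|A|/(2\tau)$ neighbors in $A$.

Start with $U=\emptyset$. As long as there is an induced $T_{h-1}$ with its root in $A(U)$ and all other vertices in $Z(U)$, add its vertices to $U$. This is tested by enumeration. Any $b$ copies obtained in this way would form a rising $T_h$ with root $v$. Hence the process stops earlier, with $|U|\le\tau$.

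Each root in $U$ excludes only itself from $A(U)$, because $A$ is stable. Every other vertex of $U$ excludes fewer than $|A|/(2\tau)$ vertices. Therefore $|A(U)|\ge|A|/2\ge d/(2\rho)$.

Record $A(U)$, and delete $v$ and $R^+\setminus Z(U)$ from $R$. In particular, all of $A$ is deleted. At most $2\tau\Delta$ vertices of $R$ have at least $|A|/(2\tau)$ neighbors in $A$. So the number of deleted vertices is at most
$$1+\Delta+2\tau\Delta+\tau(\Delta+1)\le5\tau\Delta\le160\tau\rho L\,|A(U)|. \tag{1}$$
This ends the extraction. When Step 2 ends, every vertex has at most $d$ upper neighbors, as the next phase requires.

Let $A_1,A_2,\dots$ be the sets recorded in one phase, and $Z_1,Z_2,\dots$ the corresponding final sets $Z(U)$. The $A_i$ are disjoint and stable. Since $R$ only shrinks, the levels of the chosen vertices $v$ do not decrease during the phase. It follows that $A_j\subseteq Z_i$ whenever $j>i$.

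Give level $i$ to the vertices of $A_i$. This is a leveling of $H[W]$, where $W=\bigcup_iA_i$. It has no rising $T_{h-1}$: a copy rooted in $A_i$ would have its other vertices in $Z_i$, and extraction $i$ would not have stopped.

Over all phases, Step 1 deletes at most $m/4$ vertices. Suppose that Step 2 deletes at least $m/2$. By (1), some phase has $|W|\ge m/(320\tau\rho L^2)$, and we apply the claim for $h-1$ to $H[W]$.

Otherwise the final set $R$ has at least $m/4$ vertices, each with fewer than $4\tau\rho$ upper neighbors. Greedy coloring by decreasing level then gives a stable set of size at least $m/(16\tau\rho)$.

Both inductions have constant depth, so the running time is polynomial. □

### 4.2. Catalogues for graphs without a large cluster graph

For $X\subseteq P$, let $M(X)$ be the set of vertices of $I$ with no neighbor in $X$.

**Proposition 2.** *Fix $k\ge2$, and let $I$ be $kK_k$-free. For every nonempty stable set $S$ there is a set $X$, with $|X|\le k^2+\lceil k\log n\rceil$, such that $I[M(X)]$ is $K_k$-free and $|S\cap M(X)|\ge2^{-k}|S|$. If $I$ has bounded VC-dimension, $X$ can be chosen of bounded size.*

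**Proof.** Take the largest $j\ge0$ for which some set $Y$ induces $jK_k$ and satisfies $|S\cap M(Y)|\ge2^{-j}|S|$. Then $j<k$. Put $S'=S\cap M(Y)$.

Let $Q\subseteq M(Y)$ be a clique of size $k$. Since $k\ge2$, the sets $Y$ and $M(Y)$ are disjoint, so $Y\cup Q$ induces $(j+1)K_k$. By the choice of $j$, more than half of the vertices of $S'$ have a neighbor in $Q$.

By averaging, for any nonempty collection of such cliques, some vertex of $S'$ has a neighbor in more than half of them. There are fewer than $n^k$ cliques. Hence at most $\lceil k\log n\rceil$ successive choices give a set $A\subseteq S'$ such that every $k$-clique in $M(Y)$ contains a neighbor of a vertex of $A$. With $X=Y\cup A$, the set $M(X)$ contains $S'$ and no $k$-clique.

For the last assertion, note that each $Q$ contains a vertex adjacent to more than $|S'|/(2k)$ vertices of $S'$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some $A\subseteq S'$ meets the neighborhood of every such vertex and has size bounded in terms of $k$ and the VC-dimension. □

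**Corollary 1.** *Let $\mathcal G$ be as in Theorem 1(b). For $I\in\mathcal G$, a $\beta$-catalogue with $\beta=(\log n)^{O(1)}$ can be computed in time $n^{O(\log n)}$. For perfect classes, $\beta=O(1)$. The time is polynomial for bounded VC-dimension. If $\mathcal G$ excludes some $kK_2$, the time is polynomial and $\beta=1$.*

**Proof.** Every cluster graph is an induced subgraph of some $kK_k$. As (O1) fails, all graphs of $\mathcal G$ are $kK_k$-free for a fixed $k\ge2$. Enumerate the sets $X$ allowed by Proposition 2. Whenever $I[M(X)]$ is $K_k$-free, color it and add its color classes to $\mathcal J$. If each coloring uses at most $\rho$ colors, then $\mathcal J$ is a $2^k\rho$-catalogue.

Perfect graphs can be colored optimally in polynomial time (Grötschel et al., 1984), which gives $\rho<k$. A finitely defined class that fails (O2) excludes a forest, so Proposition 1 applies.

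Finally, a $kK_2$-free graph has $n^{O(k)}$ maximal stable sets (Balas and Yu, 1989). They can be listed with polynomial delay (Tsukiyama et al., 1977) and form a 1-catalogue. □

## 5. Solution methodology

### 5.1. Symmetric costs

A forest on $V_G$ *connects* $S\subseteq P$ if it joins $i$ to $i+n$ for every $i\in S$. Let $f(S)$ be the minimum cost of such a forest. The function $f$ is monotone. Put $\mu=1+\ln n$.

The first step is the halving argument of Gupta et al. (2010).

**Proposition 3.** *The set $P$ has a partition into stable sets $S_1,\dots,S_m$ with $\sum_jf(S_j)\le\lceil\log2n\rceil\,\mathrm{OPT}$.*

**Proof.** Remove $s$ and $t$ from an optimal route and take the middle arc of the remaining path. The requests carried on that arc form a stable set, and the path connects it. Every other request has both ends in one half. Repeat the construction in each half with the requests it contains. There are at most $\lceil\log2n\rceil$ levels, and the paths used at one level are disjoint. □

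**Proposition 4.** *Given a nonempty $J\subseteq P$, we can find in polynomial time a nonempty $S\subseteq J$ and a forest $\Phi$ connecting it such that*
$$\frac{c(\Phi)}{|S|}\le2\mu\min_{\emptyset\ne S'\subseteq J}\frac{f(S')}{|S'|}.$$

**Proof.** Solve the following linear program, separating its constraints by minimum cuts:
$$\begin{aligned}\text{minimize}\quad&\sum_ec_ez_e\\ \text{subject to}\quad&\sum_{e:\,|e\cap X|=1}z_e\ge y_i&&\forall i\in J,\ X\subseteq V_G,\ |X\cap\{i,i+n\}|=1,\\ &\sum_{i\in J}y_i=1,\qquad y,z\ge0.\end{aligned}$$
Let $\lambda$ be its value. The incidence vectors of $S'$ and of a forest connecting it, divided by $|S'|$, are feasible. So $\lambda\le f(S')/|S'|$ for every $S'$.

Order the requests by decreasing $y_i$. For some $j$, the $j$th value is at least $1/(j\mu)$, since otherwise the values would sum to less than 1. Let $S$ consist of the first $j$ requests. Then $j\mu z$ is feasible for the cut relaxation of the Steiner forest problem for $S$.

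The algorithm of Agrawal et al. (1995) and Goemans and Williamson (1995) returns a forest whose cost is at most twice the value of that relaxation. Thus $c(\Phi)\le2j\mu\lambda$. □

**Algorithm 1.** Routing from a catalogue.

**Input:** an instance with symmetric costs and a $\beta$-catalogue $\mathcal J$.
**Output:** a route.

1. Set $U=P$.
2. While $U\ne\emptyset$, apply Proposition 4 to every nonempty $J\cap U$ with $J\in\mathcal J$. Store the pair $(S,\Phi)$ of smallest ratio and remove $S$ from $U$.
3. From a minimum spanning tree of $V_G$, form a walk from $s$ to $t$ that visits every vertex and uses each tree edge at most twice.
4. For every stored pair $(S,\Phi)$ and every component of $\Phi$ containing requests of $S$, insert a closed detour at one of its vertices. The detour goes twice around the doubled component. It collects these requests on the first round and delivers them on the second.
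5. Shortcut the walk.

**Proposition 5.** *Algorithm 1 returns a route of cost $O(\beta\log^3n)\,\mathrm{OPT}$, in time polynomial in $|\mathcal J|$ and the input size.*

**Proof.** The vehicle is empty outside the detours. During a detour, its load lies in a member of $\mathcal J$. So the route is feasible.

Consider an iteration of Step 2. Intersecting the sets of Proposition 3 with $U$ and averaging gives a nonempty stable set $S^*\subseteq U$ with
$$\frac{f(S^*)}{|S^*|}\le\frac{\lceil\log2n\rceil\,\mathrm{OPT}}{|U|}.$$
Some $J\in\mathcal J$ contains at least $|S^*|/\beta$ of its requests, and $f(S^*\cap J)\le f(S^*)$. The stored pair therefore satisfies
$$c(\Phi)\le2\mu\beta\lceil\log2n\rceil\,\frac{|S|}{|U|}\,\mathrm{OPT}.$$
The fractions $|S|/|U|$ sum to at most $\mu$ over all iterations. Step 3 costs at most $2\,\mathrm{OPT}$, and the detours of a pair cost at most $4c(\Phi)$. The total is at most $(2+8\beta\mu^2\lceil\log2n\rceil)\,\mathrm{OPT}$. □

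### 5.2. Asymmetric costs

We use the polynomial-time constant-factor approximation for the metric asymmetric Traveling Salesman Problem (ATSP) of Svensson et al. (2020).

**Proposition 6.** *Suppose that the instance has a single depot or symmetric costs. Given a partition of $P$ into $\rho$ stable sets and a set $P'$ with $\alpha(I[P'])\le w$, we can find a route of cost $O(\rho+w)\,\mathrm{OPT}$ in polynomial time.*

**Proof.** In both cases $c_{s,t},c_{t,s}\le\mathrm{OPT}$. An optimal route thus closes to a tour of cost at most $2\,\mathrm{OPT}$. Compute a tour of $V_G$ of cost $O(\mathrm{OPT})$. Two rounds of this tour, starting at $s$, serve any one stable set.

In the optimal route, at most $w$ requests of $P'$ are on board at once. Their intervals can therefore be split into $w$ families of pairwise disjoint intervals. Shortcut the closed optimal route to each family and concatenate the results. This serves $P'$ one request at a time, at cost at most $2w\,\mathrm{OPT}$.

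Finding the best such closed walk is an ATSP instance on $P'$ and a dummy request with both ends at $s$. Its costs are $c'_{i,j}=c_{i,i+n}+c_{i+n,j}$, and they satisfy the triangle inequality. So we can serve $P'$ at cost $O(w)\,\mathrm{OPT}$. Finally, go from $s$ to $t$. □

**Corollary 2.** *For metric instances with a single depot or symmetric costs, PDPI with a perfect incompatibility graph has a polynomial-time $O(\sqrt n)$-approximation.*

**Proof.** Maximum stable sets of perfect graphs can be found in polynomial time (Grötschel et al., 1984). Remove stable sets of size at least $\sqrt n$ while possible, and apply Proposition 6 with $\rho,w\le\sqrt n$. □

## 6. Inapproximability analysis

### 6.1. A labeling problem

A *labeling instance* consists of a set $X$, a set $E\subseteq X\times X$, and a map $p_e:[q]\to[q]$ for each $e\in E$, where $[q]=\{1,\dots,q\}$. A *labeling* is a pair of functions $\varphi,\psi:X\to[q]$. It *satisfies* $e=(x,y)$ if $\psi(y)=p_e(\varphi(x))$.

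Feige et al. (2002) proved that, for some $\varepsilon_0>0$, it is NP-hard to distinguish two kinds of 5-regular graphs $\Gamma$:

- **Yes:** $\Gamma$ is 3-colorable.
- **No:** every assignment of three colors leaves at least an $\varepsilon_0$ fraction of the edges monochromatic.

**Proposition 7.** *There is a constant $\eta>0$ with the following property. Given such a graph $\Gamma$ on $\nu$ vertices and $r\ge1$, we can construct in time $\nu^{O(r)}$ a labeling instance with $q=6^r$ such that:*

1. *Every element of $X$ occurs in $|E|/|X|$ pairs as first coordinate, and equally often as second coordinate.*
2. *In the Yes case there are $q$ labelings, each satisfying all of $E$, among which $\varphi(x)$ takes each value exactly once for every $x$.*
3. *In the No case every labeling satisfies at most $\delta|E|$ pairs, where $\delta=2^{-\eta r}$.*

**Proof.** First let $r=1$. Let $X$ be the set of the $5\nu$ arcs obtained by orienting each edge both ways. Put $(x,y)\in E$ when the tail of $y$ is an end of $x$. Each arc occurs ten times in each coordinate.

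Read $\varphi(x)$ as one of the six proper colorings of the two ends of $x$. Read $\psi(y)\in\{1,2,3\}$ as a color for the tail of $y$. Let $p_{(x,y)}$ return the color that $\varphi(x)$ gives to that tail. Other values of $\psi(y)$ satisfy nothing. The six color permutations of a proper coloring of $\Gamma$ give property 2.

In the No case, fix a labeling; we may assume that $\psi$ takes values in $\{1,2,3\}$. For each vertex $v$ choose a uniformly random arc $y_v$ with tail $v$, and color $v$ with $\psi(y_v)$. If $x=(u,v)$ is monochromatic, one of $(x,y_u)$ and $(x,y_v)$ is not satisfied. For a random arc $x$ and a random end $v$ of it, the pair $(x,y_v)$ is uniform in $E$. So at least an $\varepsilon_0/2$ fraction of $E$ is not satisfied.

For general $r$, take $r$-tuples of elements, pairs and labels, and apply the maps coordinatewise. Properties 1 and 2 pass to products. The parallel repetition theorem (Raz, 1998) bounds the satisfiable fraction of the product by $2^{-\eta r}$, where $\eta$ depends only on the gap and the number of labels of the original instance. □

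### 6.2. Incompatibility gadgets

A *$q$-gadget* is a nonempty graph $B$, with a partition into stable sets $B_1,\dots,B_q$, such that $\alpha(B)\le3|B|/q$. Here $|B|$ is the number of vertices. The clique $K_q$ is a $q$-gadget.

**Proposition 8.** *For every fixed integer $\gamma\ge1$, a $q$-gadget of girth greater than $\gamma$ can be constructed in time $q^{O(\gamma)}$.*

**Proof.** Let $p$ be the least prime congruent to 1 modulo $16q^2$, and $p'$ the least prime congruent to 1 modulo $4p^\gamma$. Linnik's theorem gives $p'=q^{O(\gamma)}$. By quadratic reciprocity, $p$ is a square modulo $p'$.

For such primes, Lubotzky et al. (1988) construct a $d$-regular graph with $d=p+1$ on $m=p'(p'^2-1)/2$ vertices. Its girth is at least $2\log_pp'>\gamma$. All its eigenvalues except the largest have absolute value at most $\lambda=2\sqrt p$. By the expander mixing lemma, the number $e(A)$ of edges inside any vertex set $A$ satisfies
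$$\left|2e(A)-\frac{d|A|^2}{m}\right|\le\lambda|A|.$$

Split the vertices into parts $B_1,\dots,B_q$ of size at most $2m/q$. Obtain $B$ by deleting the edges inside the parts. If $A$ is a nonempty stable set of $B$, then in the original graph
$$\frac{d|A|^2}{m}-\lambda|A|\le2e(A)=\sum_a2e(A\cap B_a)\le\Big(\frac{2d}{q}+\lambda\Big)|A|.$$
Hence $|A|/m\le2/q+4/\sqrt p\le3/q$. □

### 6.3. Euclidean instances

In the next construction each label is a row of grid points, and each column carries a copy of the labeling instance. A solution of the labeling instance lets the vehicle sweep whole rows cheaply. In the other direction, we only need that distinct grid points are at least one unit apart and that pickups are far from deliveries.

**Proposition 9.** *Take an instance from Proposition 7, a $q$-gadget $B$, and an integer $g\ge1$ with $256g^5\delta\le1$. Put $\Lambda=q|X|$. We can construct in polynomial time a PDPI instance in the Euclidean plane, with a single depot, whose incompatibility graph is a disjoint union of copies of $B$. In the Yes case $\mathrm{OPT}\le10q\Lambda$. In the No case $\mathrm{OPT}>gq\Lambda/6$.*

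**Proof.** Fix a bijection $\mathrm{row}:X\times[q]\to[\Lambda]$. For $x\in X$ and $a,j\in[q]$, define the points
$$u(x,a,j)=(-j,\ \mathrm{row}(x,a)),\qquad v(x,a,j)=(\Lambda+j,\ \mathrm{row}(x,a)).$$
The depot is at the origin.

For every $e=(x,y)\in E$ and $j\in[q]$, take a copy of $B$, called copy $(e,j)$. Each vertex in its part $B_a$ is a request from $u(x,a,j)$ to $v(y,p_e(a),j)$. There are $m=q|E|$ copies and $n=m|B|$ requests.

*Yes case.* We make one trip for each labeling $(\varphi,\psi)$ of property 2. The vehicle goes from the origin to $(0,\Lambda)$ and back. For each $x$, it makes an excursion of length $2q$ along the row of $(x,\varphi(x))$. This costs $2\Lambda+2q|X|=4\Lambda$. It collects the part $B_{\varphi(x)}$ of every copy $((x,y),j)$, so the load is stable.

The vehicle then moves to $(\Lambda,0)$ and sweeps the rows of the pairs $(y,\psi(y))$ in the same way. All pairs of $E$ are satisfied, so this delivers the whole load. Including the return to the origin, the trip costs $10\Lambda$. The $q$ trips serve every request exactly once.

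*No case.* Put $K=q/6$ and suppose that some route has length at most $Kg\Lambda$. Cut $[0,Kg\Lambda]$ into $K$ consecutive intervals of length $g\Lambda$. Group the vertices of the route into $K$ *blocks*, according to the interval containing their distance from $s$ along the route.

A request whose ends lie in different blocks is on board on the arc leaving the block of its pickup. Each load has at most $m\alpha(B)$ requests. The number of these requests is therefore at most
$$Km\alpha(B)\le n/2. \tag{2}$$

Now fix a block and consider the requests with both ends in it. Each stays on board over a distance greater than $\Lambda$. It is thus on board at one of the marks $\Lambda,2\Lambda,\dots,g\Lambda$, measured from the start of the interval. Hence each copy has at most $g\alpha(B)$ such requests. Call a copy *active* if it has at least one.

For each $(x,j)$, list the labels $a$ for which the block visits $u(x,a,j)$. Form a second family of lists for the points $v(x,a,j)$. The block visits at most $g\Lambda+1\le2g\Lambda$ distinct points, which bounds the total size of the lists.

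Call a list *long* if it has more than $8g^2$ labels. There are at most $\Lambda/(4g)$ long lists. Copy $((x,y),j)$ uses the first list of $(x,j)$ and the second list of $(y,j)$. By property 1, each list is used by $m/\Lambda$ copies. So at most $m/(4g)$ copies use a long list.

Fix $j$, and form a labeling by choosing a label independently and uniformly from each nonempty list with index $j$. The remaining labels are arbitrary. If copy $(e,j)$ is active and uses no long list, then $e$ is satisfied with probability at least $1/(64g^4)$. By property 3, there are at most $64g^4\delta|E|\le|E|/(4g)$ such copies for this $j$.

In total, at most $m/(2g)$ copies are active. So the block contains both ends of at most $m\alpha(B)/2$ requests. Over all blocks this gives at most $Km\alpha(B)/2\le n/4$ requests. Together with (2), the route serves at most $3n/4$ requests, a contradiction. □

### 6.4. Complete multipartite graphs

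**Proposition 10.** *Take an instance from Proposition 7 and put $g=\lfloor1/\delta\rfloor$. We can construct in time $\nu^{O(r)}$ a PDPI instance with asymmetric metric costs, a single depot and a complete multipartite incompatibility graph. In the Yes case $\mathrm{OPT}\le q$. In the No case $\mathrm{OPT}\ge gq-1$.*

**Proof.** There are $gq$ *types* of goods. A *slot* is a triple $(\kappa,\sigma,x)$ with $\kappa\in[gq]$, $\sigma\in\{0,1\}$ and $x\in X$. Order the slots lexicographically. Each slot contains $q$ locations $(\kappa,\sigma,x,a)$, with $a\in[q]$. The depot has a slot of its own, which precedes all others.

A move costs 0 if it stays at the same location or goes to a strictly later slot. Every other move costs 1. Moves of cost 0 form a transitive relation, so the triangle inequality holds.

For each $\kappa$, each $e=(x,y)\in E$ and each $a\in[q]$, create a request of type $\kappa$ from $(\kappa,0,x,a)$ to $(\kappa,1,y,p_e(a))$. Two requests are incompatible exactly when their types differ.

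*Yes case.* For each labeling of property 2, traverse the slots in order. Use the label $\varphi(x)$ when $\sigma=0$ and $\psi(x)$ when $\sigma=1$. The goods collected for one type are delivered before the next type begins. Only the return to the depot has a cost, and the $q$ passes serve all requests.

*No case.* Consider a route of cost $C<gq$. Each of its $C$ arcs of cost 1 carries at most one type. So some type $\kappa$ is never carried on these arcs.

Deleting these arcs leaves $C+1$ pieces, and each request of type $\kappa$ is served within one piece. A piece visits at most one location per slot, so it determines a partial labeling for type $\kappa$. It serves at most one request of this type for each $e$, and does so only if $e$ is satisfied. Hence $(C+1)\delta|E|\ge q|E|$, which gives $C\ge gq-1$. □

## 7. Proof of the classification

**Proof of Theorems 1(a) and 2(a).** Under (O1), apply Proposition 9 with $B=K_q$. Under (O2), use the gadget of Proposition 8; disjoint unions preserve its girth. In both cases take $g=\lfloor(256\delta)^{-1/5}\rfloor$, with $r$ large enough that $g\ge1$. Under (O3), apply Proposition 10.

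In each case we obtain, in time $\nu^{O(r)}$, a single-depot instance with $I\in\mathcal G$. It has $\log n=O(r\log\nu)$, and the optima in the two cases differ by a factor $2^{\Omega(r)}$. A sufficiently large constant $r$ gives NP-hardness for any constant ratio.

Given $0<\varepsilon<1$, choose an integer $a$ with $a/(a+1)>1-\varepsilon$ and put $r=\lceil\log\nu\rceil^a$. The reduction takes quasi-polynomial time, and $(\log n)^{1-\varepsilon}=o(r)$. A quasi-polynomial algorithm with ratio $2^{(\log n)^{1-\varepsilon}}$ would therefore separate the two cases for large $\nu$, giving $\mathrm{NP}\subseteq\mathrm{QP}$. □

**Proof of Theorem 1(b).** Apply Proposition 5 to the catalogue of Corollary 1. □

**Proof of Theorem 2(b).** The class excludes a cluster graph and a complete multipartite graph. Chudnovsky and Seymour (2014) proved that there is then a constant $w$ such that every graph in the class has a partition $(P_1,P_2)$ with $\omega(I[P_1])\le w$ and $\alpha(I[P_2])\le w$.

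Feder et al. (2003) find such a partition in polynomial time. Their theorem applies to any two hereditary classes that are recognizable in polynomial time and whose common members have bounded size. Here the size bound follows from Ramsey's theorem.

If $\mathcal G$ is perfect, color $I[P_1]$ with at most $w$ colors. Otherwise $\mathcal G$ excludes a forest, and Proposition 1 uses $(\log n)^{O(1)}$ colors. Proposition 6 with $P'=P_2$ finishes the proof. □

For a single forbidden graph, the boundary is particularly simple.

**Corollary 3.** *Consider PDPI with symmetric metric costs and $H$-free incompatibility graphs. If $H$ has maximum degree at most 1, there is a polynomial-time $O(\log^3n)$-approximation. For every other $H$, the problem is hard, even in the Euclidean plane.*

**Proof.** A graph is both a forest and a cluster graph exactly when its maximum degree is at most 1. In that case it is an induced subgraph of some $kK_2$, and Corollary 1 gives $\beta=1$ in Proposition 5. Otherwise Theorem 1(a) applies. □

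## 8. Conclusions

Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, we have determined which finitely defined classes, and which hereditary classes of perfect graphs, allow a polylogarithmic approximation of metric PDPI in quasi-polynomial time. The classification covers symmetric costs, and asymmetric costs with a single depot. It shows that PDPI has a source of difficulty absent from both metric tours and coloring: many separate groups of conflicting goods that must share the same trips. Euclidean geometry does not remove it.

Three questions remain open.

- **Running time.** The algorithm of Theorem 1(b) is quasi-polynomial in general. Chudnovsky et al. (2025) ask whether their containers can have polynomial number and constant clique number (in our complementary form). A constructive positive answer would make our algorithm polynomial.
- **Constant ratios.** We have not optimized the logarithmic factors, and we do not know which classes allow a constant ratio for symmetric costs.
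- **Scope.** The classification does not cover arbitrary hereditary classes, or asymmetric costs with distinct depots.
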